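# Distributive Network Utility Maximization over Random-Walk Fading Channels: The Minimax Utility Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wireless node learns remote channels late, because messages travel hop by hop while the channels fade. This paper determines how much utility this must cost. Each channel is an independent $Q$-state cyclic Markov chain that moves to each adjacent state with probability $\varepsilon$ per slot. A message needs $\overline T\le 1/(4\varepsilon)$ slots per hop, and we put $\sigma=\sqrt{\varepsilon\overline T}/Q$. We consider network utility maximization (NUM) problems with bounded degree, Lipschitz local utilities and constraints, and constraint violations that can be repaired locally within a slot. For concave problems on planar networks or networks of bounded dimension, the minimax utility loss per node, over all distributive policies without constraint outage, is $\Theta(\sigma\sqrt{\log Q})$. The constants do not depend on the network size, and no contraction or strong concavity is assumed. The same upper bound holds for non-concave problems with boundedly many actions per node. The lower bound holds for a linear program on a line. The policy attaining this order has unrestricted computation and message length. For smooth problems satisfying a joint concavity condition, we also give a primal-dual algorithm with loss $\mathcal O(\sigma\log Q)$ on every bounded-degree network, which exchanges $\mathcal O(\log Q)$ numbers per link and update.**

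## I. Introduction

Network utility maximization (NUM) treats rate control, power allocation and scheduling as one optimization problem, which the nodes solve by exchanging messages [2], [3]. In a wireless network the problem changes while the messages are in transit. Chen, Lau and Cheng [1] studied this effect for a primal-dual scaled gradient algorithm over finite state Markov channels (FSMC). Assuming that the iteration is a contraction, they bounded its tracking error and constraint outage probability by the ratio of the update interval to the sojourn time of the joint state of all channels. That sojourn time tends to one slot as the network grows. Their questions therefore remain for large networks, and for algorithms other than the one they analyzed.

- **What penalty is unavoidable?** A limit on distributive control should hold for every protocol, including those with memory, prediction and long messages.
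- **What is the best tradeoff between signaling speed and utility?** The tradeoff should be independent of the network size, and it should not be bought with constraint outage.
- **Which architecture attains it?** The answer should cover joint flow and power control, which is not strongly concave, and scheduling, which is not concave at all.

Several lines of work bear on these questions. The tracking bounds in [1], [4]–[6] balance the convergence speed of a particular iteration against the drift of the optimum. The locality bounds in [7]–[9] use strong convexity or uniform regularity conditions. For scheduling, [10], [11] characterize throughput regions under delayed channel state information (CSI), and [12] uses graph partitions to approximate a static optimum. The closest information model is that of Johnston and Modiano [13], who relate CSI delay to distance and show that distributed scheduling can outperform centralized scheduling. The tradeoff between the scope and the age of CSI is also studied in [14], and decomposition across time scales in [15]. To our knowledge, these works do not determine the minimax loss for general NUM.

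The usual design takes a snapshot of the CSI and spends $s$ message exchanges on it. Let $\sigma$ be the scale of the channel variation during one exchange. A general concave problem can then be solved to accuracy $\mathcal O(1/s)$ per node, while the channels drift by $\mathcal O(\sigma\sqrt s)$. The best $s$ gives a loss of $\mathcal O(\sigma^{2/3})$. We show that snapshot designs cannot do better on finely quantized channels.

The main result is that the true order is $\sigma\sqrt{\log Q}$, for the $Q$-state channel model of [1]. This holds for local, Lipschitz and locally repairable concave problems on bounded-degree networks that are planar or of bounded dimension. The optimal policy commits the variables on sparse separators early, using old CSI from a large region, and commits the other variables later, using fresher CSI. There are about $\log Q$ commitment times. The key step shows that their total cost grows only as the square root of their number. A matching lower bound shows that no protocol avoids this cost.

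The proofs adapt ideas from other areas. The policy uses multiscale Gibbs distributions (see [16]), and its analysis is an interpolation in the spirit of Guerra [17]. One step extends a bound for log-concave sampling due to Kalai and Vempala [18]. The lower bound uses the Riesz product that Halász [19] introduced in discrepancy theory.

Section II gives the model. Section III presents the policy and the matching bounds. Section IV derives a low complexity algorithm for a smooth subclass. Section V compares the results with snapshot designs, and Section VI concludes.

*Notations*: $d(k,j)$ is the graph distance, and $\mathcal N_k$ consists of node $k$ and its neighbors. We write $[a]^\pm=\max\{\pm a,0\}$ and $\mathrm i=\sqrt{-1}$. The symbols $c$ and $C$ denote positive constants that depend only on the bound $B$ introduced below.

## II. System Model

### A. Network Utility Maximization under Time-varying Channels

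The network is a graph with $K$ nodes. Node $k$ chooses $\mathbf x_k$ from a compact set $\mathcal X_k$ and observes a channel vector $\mathbf h_k(t)$.

*Problem 1 (General NUM Problem):* At slot $t$,

$$\underset{\mathbf x_k\in\mathcal X_k}{\text{maximize}}\quad f(\mathbf x;\mathbf h(t))=\sum_{k}f_k(\mathbf x_{\mathcal N_k};\mathbf h_k(t))\qquad\text{subject to}\quad \mathbf g_k(\mathbf x_{\mathcal N_k};\mathbf h_k(t))\succeq\mathbf 0,\ \ \forall k.$$

Its optimal value is $f^*(\mathbf h(t))$. The problem is *concave* if the sets $\mathcal X_k$ are convex and all utilities and constraints are concave in $\mathbf x$. We fix an integer $B\ge16$ and assume the following.

- (A1) The node degrees, the diameters of the $\mathcal X_k$, and the dimensions of $\mathbf x_k,\mathbf h_k,\mathbf g_k$ are at most $B$. Each utility and constraint function is $B$-Lipschitz in $\mathbf x$. It changes by at most $B/Q$ when one channel moves to an adjacent state.
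- (A2) There is a *backoff map* $\Pi$ such that $\Pi(\mathbf x;\mathbf h)$ is always feasible, $\Pi_k$ uses only variables and channels within $B$ hops of $k$, and
$$\sum_k\|\Pi_k(\mathbf x;\mathbf h)-\mathbf x_k\|\le B\sum_k\big\|[\mathbf g_k]^-\big\|_1 .$$

Let $\Lambda=B^2(B+1)$ and define the penalized utility

$$F=\sum_kF_k,\qquad F_k=f_k-\Lambda\big\|[\mathbf g_k]^-\big\|_1 .$$

By (A1) and (A2),

$$f(\Pi(\mathbf x;\mathbf h);\mathbf h)\ge F(\mathbf x;\mathbf h),\qquad \max_{\mathbf x}F(\mathbf x;\mathbf h)=f^*(\mathbf h).\tag{1}$$

It is therefore enough to find a *tentative* allocation with large $F$ and then apply $\Pi$. We fix $\ell=C/Q$ such that one move of one channel changes $F$ by at most $\ell$.

### B. Finite State Markov Channel Model

We use the cyclic nearest-neighbor chain of [1], and label its $Q\ge2$ states by the multiples of $1/Q$ modulo one.

- (A3) Each scalar channel is stationary and uniformly distributed, with $h_i(t)=h_i(t-1)+\zeta_i(t)$ modulo one. The increment $\zeta_i(t)$ is independent of the past. It equals each of $\pm1/Q$ with probability $\varepsilon$, and is zero otherwise. Different channels are independent.

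The mean sojourn time of a *single* channel is $\overline N=1/(2\varepsilon)$.

### C. Application Examples

*Problem 2 (Joint Flow Control and Multicarrier Power Allocation [1]):* Maximize $\sum_s\log(1+r_s)$ over flow rates $r_s$, subband rates $c_{ln}$ and powers $P_{ln}$, subject to per-node power budgets and

$$\sum_{s\text{ uses }l}r_s\le\sum_nc_{ln},\qquad \sum_{l\in\mathcal J}c_{ln}\le\log\Big(1+\sum_{l\in\mathcal J}a(h_{ln})P_{ln}\Big).$$

Here $a\ge0$ is the channel gain, and $\mathcal J$ ranges over sets of links with a common receiver.

Suppose that $a$ is bounded and Lipschitz. Suppose also that rates, powers, route lengths, and the numbers of subbands, links per node and flows per link are bounded. Join nodes that share a constraint, and include the power budgets in $\mathcal X_k$. Then (A1) holds.

For (A2), multiply each $c_{ln}$ by the smallest capacity-to-load ratio among its violated multiple-access constraints, if there are any. Then do the same for each $r_s$ and its link constraints. Each stage reduces the rates by at most the total violation that it removes.

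Link scheduling with a fixed bounded-degree conflict graph and bounded Lipschitz channel-dependent weights is a non-concave example. Its backoff switches off conflicting links.

### D. Distributive Implementation Considerations

A message needs $\overline T$ slots to cross an edge. Throughout,

$$\rho=\varepsilon\overline T=\frac{\overline T}{2\overline N}\le\frac14,\qquad \sigma=\frac{\sqrt\rho}{Q}.$$

*Definition 1 (Distributive Policy):* A policy is *distributive* if $\mathbf x_k(t)$ is a function of common randomness, independent of the channels, and of

$$\big\{\mathbf h_j(t'):\ t'\le t-\overline T\,[d(k,j)-B]^+\big\}.$$

It is *outage-free* if $\mathbf x(t)$ is almost surely feasible for $\mathbf h(t)$. Its *loss* is

$$\Delta=\frac1K\,\mathbb E\big[f^*(\mathbf h(t))-f(\mathbf x(t);\mathbf h(t))\big].$$

All bounds below hold at every slot $t$. The nodes may know the static description of the problem, and there is no limit on computation or message length. Our policies use instantaneous information from other nodes only for the backoff. The lower bound allows any use of it.

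*Definition 2 (Decomposable Network):* A graph is *$\kappa$-decomposable*, $\kappa\ge1$, if for every integer $s\ge1$ one can remove at most $\kappa K/s$ nodes and partition the rest into clusters of diameter at most $s$, at mutual distance at least three. Distances are measured in the original graph.

Planar graphs [20] and graphs of bounded doubling dimension [21] can be split into parts of diameter at most $s$ by cutting an $\mathcal O(1/s)$ fraction of the edges. For arbitrary graphs, an $\mathcal O(\log K/s)$ fraction suffices [22]. Removing both ends of each cut edge gives Definition 2. Under (A1) we thus have $\kappa=\mathcal O(1)$ in the first two cases, and $\kappa=\mathcal O(\log K)$ always.

## III. Hierarchical Commitment and Utility Loss Analysis

### A. The Hierarchical Commitment Policy

Let $J=\lceil\log_2Q\rceil$, and let $s_0$ be a positive integer to be chosen. For $0\le m\le J$ put

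$$s_m=2^ms_0,\qquad n_m=6\overline Ts_m,\qquad \theta_m=2^m\ell .$$

These are the cluster diameter, CSI age and temperature of level $m$. We describe the decision for slot $t$.

*Levels.* Let $\mathcal S_m$ be the set removed in Definition 2 at scale $s_m$. The variables in $\mathcal S_J$ are frozen at arbitrary values. The *level* of any other node is the least $m$ such that the node lies outside $\mathcal S_m\cup\dots\cup\mathcal S_J$. Write $\mathbf x^m$ for the variables of level $m$, and $K_m$ for the number of its nodes. For $m\ge1$ these nodes lie in $\mathcal S_{m-1}$, so

$$\sum_{m=1}^J\theta_mK_m\le\frac{2J\ell\kappa K}{s_0}.\tag{2}$$

*CSI of each level.* For each scalar channel, draw an independent unit-rate Poisson process $\nu_i$, and let $R_i=\sup_{n=0,1,\dots}(n-\nu_i(2n))$. The Chernoff bound gives $\mathbb ER_i\le\sum_nn(2/e)^n<\infty$. With $u_0=0$ and $u_m=2n_m$ for $m\ge1$, define

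$$[\mathbf H_m]_i=h_i\big(t-n_0-R_i-\nu_i(u_m)\big).\tag{3}$$

Every entry of $\mathbf H_m$ is at least $n_m$ slots old.

The random ages turn the channel into a continuous-time chain. Let $\mathbf e$ range over the at most $2BK$ moves of one channel by $\pm1/Q$, and put

$$\delta_{\mathbf e}\varphi(\mathbf h)=\varphi(\mathbf h+\mathbf e)-\varphi(\mathbf h),\qquad \mathcal A=\varepsilon\sum_{\mathbf e}\delta_{\mathbf e},\qquad \mathcal P_u=e^{u\mathcal A}.$$

Given the Poisson processes, stationarity shows that the shifts $R_i$ do not affect the law of (3). Hence $\mathbf H_J$ is uniform, and $\mathbf H_J,\dots,\mathbf H_0$ is a Markov chain with kernels $\mathcal P_{u_m-u_{m-1}}$.

*Value functions.* Let $\mu_m$ be the product of the uniform distributions on the sets $\mathcal X_k$ of level $m$. A convex set is regarded as a subset of its affine hull. For a set given as a union of convex pieces, use the equal mixture of their uniform distributions. For $\alpha\in[0,1]$ and $\gamma\ge1$, define $V_1=\max_{\mathbf x^0}F$ and, for $1\le m\le J$,

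$$W_m=\mathcal P_{\alpha(u_m-u_{m-1})}V_m,\qquad V_{m+1}=\gamma\theta_m\log\int e^{W_m/(\gamma\theta_m)}\,\mu_m(d\mathbf x^m).\tag{4}$$

Both $V_m$ and $W_m$ are functions of $(\mathbf h,\mathbf x^{\ge m})$. Put $v(\alpha,\gamma)=\mathbb EV_{J+1}(\mathbf H_J)$.

*Decisions.* The policy uses $\alpha=\gamma=1$. For $m=J,\dots,1$ it draws $\mathbf X^m$ from

$$\pi_m(d\mathbf x^m)\ \propto\ \exp\Big(\frac{W_m(\mathbf H_m,\mathbf x^m,\mathbf X^{>m})}{\gamma\theta_m}\Big)\mu_m(d\mathbf x^m).\tag{5}$$

It then chooses $\mathbf X^0$ to maximize $F(\cdot,\mathbf X^{\ge1};\mathbf H_0)$, and applies $\Pi(\mathbf X;\mathbf h(t))$.

*Lemma 1 (Implementability):* The hierarchical commitment policy is distributive and outage-free.

*Proof:* See Appendix A. ■

### B. Upper Bound on the Utility Loss

At $\alpha=0$ all levels see the same CSI, as they would in a centralized controller. The next lemma bounds the cost of moving to $\alpha=1$.

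*Lemma 2 (Cost of Early Commitment):* For every $\gamma\ge1$,

$$0\le v(0,\gamma)-v(1,\gamma)\le 96B\rho s_0\ell K .$$

*Proof:* See Appendix B. ■

*Remark 1 (A Common Variance Budget):* The bound does not grow with the number of levels. The cost of a level is controlled by the variance that its decision adds to the predicted marginal value of each channel. Along the policy, this prediction is a bounded supermartingale, so the variances of all levels have a bounded sum.

*Theorem 1 (Achievable Loss):* Assume (A1)–(A3) on a $\kappa$-decomposable network. For a suitable $s_0$, the hierarchical commitment policy satisfies:

(i) $\Delta\le C\sigma\sqrt{\kappa\log Q}$ if the problem is concave;

(ii) $\Delta\le C\sigma\sqrt{\kappa\log Q}$ if every $\mathcal X_k$ has at most $B$ points;

(iii) $\Delta\le C\sigma\sqrt\kappa\,\log Q$ if every $\mathcal X_k$ is a union of at most $B$ compact convex sets.

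Parts (ii) and (iii) require no concavity.

*Proof:* See Appendix C. ■

*Corollary 1 (Gauss–Markov Fading):* Replace (A3) by independent, stationary, unit-variance Gauss–Markov channels with one-slot correlation $e^{-\eta}$. In (A1), let the utilities and constraints be $B$-Lipschitz in $\mathbf h$. Put $\sigma=(\eta\overline T)^{1/2}$ and suppose $\sigma\le1/2$. In cases (i) and (ii), some outage-free distributive policy has $\Delta\le C\sigma\sqrt{\kappa\log(\kappa/\sigma)}$.

*Proof:* See Appendix C. ■

### C. Lower Bound for All Distributive Policies

*Problem 3 (Phase Alignment on a Line):* The nodes $0,\dots,n$ form a path, and $w_0=1$. Node $k\ge1$ has one channel $h_k$. It chooses a rate $r_k\in[0,4]$ and a complex weight $w_k$ with real and imaginary parts in $[-1,1]$. With $\|z\|_1=|\operatorname{Re}z|+|\operatorname{Im}z|$, the problem is

$$\text{maximize}\ \sum_{k=1}^nr_k\qquad\text{subject to}\quad r_k\le4-\big\|w_k-e^{2\pi\mathrm ih_k(t)}w_{k-1}\big\|_1 .$$

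This is a linear program with four constraints per node. It satisfies (A1), and lowering the rates gives (A2). The path is $2$-decomposable.

*Theorem 2 (Unavoidable Loss):* Assume (A3). For every $Q\ge2$ and all $\varepsilon,\overline T$ with $\rho\le1/4$, there is an $n$ for which every outage-free distributive policy for Problem 3 has

$$\Delta\ge c\,\sigma\sqrt{\log Q}.$$

*Proof:* See Appendix D. ■

Placing independent copies end to end gives arbitrarily large networks with the same bound. Theorems 1 and 2 together yield the main result.

*Corollary 2 (Minimax Loss):* Fix $B\ge16$ and $\kappa\ge2$. Let the supremum below range over concave problems satisfying (A1)–(A3) on $\kappa$-decomposable networks of any size. Let the infimum range over outage-free distributive policies. Uniformly in $Q\ge2$ and $\overline T\le\overline N/2$,

$$\sup\,\inf\ \Delta=\Theta\left(\frac1Q\sqrt{\frac{\overline T}{\overline N}\,\log Q}\right).$$

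*Remark 2 (Cost-Performance Tradeoff):* For fixed $Q$, halving the worst-case loss requires signaling that is four times faster, in order of magnitude. No policy has a loss of $\mathcal O(\overline T/\overline N)$ uniformly over networks. This does not conflict with [1], whose constants and sojourn time depend on the network.

## IV. Low Complexity Algorithm and Innovation Scaling

The functions in (4) are expensive to compute. For a smooth subclass, a loss within a factor $\sqrt{\log Q}$ of Theorem 1(i) can be reached by gradient steps alone, with no dependence on $\kappa$.

- (A4) The sets $\mathcal X_k$ are convex. Each utility and constraint function $\varphi$ of node $k$ has a $B$-Lipschitz gradient in $\mathbf x$. It extends to real $\mathbf h_k$, with period one in each coordinate, so that $\varphi-B\|\mathbf h_k\|^2$ is jointly concave in $(\mathbf x,\mathbf h_k)$.

### A. Primal-Dual Layers with Scaled Innovations

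Let $\mathcal L=f+\sum_k\boldsymbol\lambda_k^T\mathbf g_k$, with all multipliers in $[0,\Lambda]$. Let $\mathbf a_s(\mathbf h)$ be the averaged primal output of $s$ projected extragradient iterations on $\mathcal L$ at fixed $\mathbf h$.

We use the following result of Nemirovski [23]. If a concave-convex function has an $L$-Lipschitz gradient on a compact convex product domain of diameter $D$, then, with step size $1/(\sqrt2L)$, the average of the $s$ intermediate iterates has duality gap at most $LD^2/s$. Here $L\le C$ and $D^2\le CK$, and $F=\min_{\boldsymbol\lambda}\mathcal L$. Therefore

$$F(\mathbf a_s(\mathbf h);\mathbf h)\ge f^*(\mathbf h)-CK/s.\tag{6}$$

One iteration takes four exchanges between neighbors.

In this section take $J=\lceil\log_2Q\rceil$, $s_m=2^m\lceil\rho^{-1/2}\rceil$ and $n_m=4\overline Ts_m$. Define weights $p_m=2^{m-J-1}$ for $0\le m<J$, and $p_J=1-\sum_{m<J}p_m$. For slot $t$, let $t_m=n_m(\lfloor t/n_m\rfloor-1)$. These times decrease with $m$.

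The *innovation* $\mathbf I_m$ is the sum of the channel increments in $(t_{m+1},t_m]$. (If $Q=2$, a node gives each observed move a random sign.) The algorithm sets

$$\mathbf h^{(J)}=\mathbf h(t_J),\qquad \mathbf h^{(m)}=\mathbf h(t_J)+\frac{\mathbf I_m}{p_m}\quad(m<J),\qquad \hat{\mathbf x}(t)=\sum_{m=0}^Jp_m\,\mathbf a_{s_m}(\mathbf h^{(m)}),\tag{7}$$

and applies $\Pi(\hat{\mathbf x}(t);\mathbf h(t))$.

The input of layer $m$ is the same for all $t$ in a frame of $n_m$ slots, and each node knows its own part at time $t_m$. The layer can therefore be solved during the preceding frame. In total, $J+1$ solvers run in parallel.

*Theorem 3 (Loss with Scaled Innovations):* Under (A1)–(A4), algorithm (7) is distributive and outage-free, and $\Delta\le C\sigma\log Q$. Apart from the backoff, it sends $\mathcal O(\log Q)$ real numbers over each edge every $\overline T$ slots.

*Proof:* See Appendix E. ■

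*Remark 3 (Role of the Scaling):* A fast layer is inaccurate, so it receives a small weight. Its innovation is enlarged by the inverse of that weight, so the mixture still responds fully to the recent channel change. The enlarged input has exactly the stationary channel distribution.

### B. Example: Flow Control and Power Allocation

Assumption (A4) holds, for a large enough $B$, for single-path and multipath rate control with smooth concave utilities and link capacities that are smooth periodic functions of the state.

It also holds for Problem 2 when the links are orthogonal, so that each $\mathcal J$ is a singleton, and $a$ is smooth, periodic and positive. Indeed, $\log(1+a(h)P)$ has a bounded Hessian, and its second derivative in $P$ is negative and bounded away from zero. Subtracting a large multiple of $h^2$ makes the Hessian negative semidefinite. Problem 2 with multiuser detection is covered by Theorem 1.

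## V. Comparison and Discussions

### A. Comparison with Snapshot Designs

A *snapshot policy* fixes an integer $s$, chooses each tentative $\mathbf x_k$ from common randomness and $\{\mathbf h_j(t-s\overline T):d(k,j)\le s\}$, and then applies the backoff. This includes any static distributive solver that is restarted on frozen CSI, however much it computes.

*Proposition 1 (Loss of Snapshot Policies):* Assume (A3) and $Q\ge1/\rho$. On Problem 3 with $n=\lceil\sigma^{-2/3}\rceil$, every snapshot policy has $\Delta\ge c\,\sigma^{2/3}$.

*Proof:* See Appendix F. ■

For fixed $\rho$ and growing $Q$, hierarchical commitment thus reduces the loss on this instance from $\Omega(Q^{-2/3})$ to $\mathcal O(Q^{-1}\sqrt{\log Q})$. Proposition 1 does not cover warm-started iterations, whereas Theorem 2 does.

### B. Sharpness in the Other Cases

For finite action sets and even $Q$, take $w_k\in\{\pm1\}$, $w_0=1$, no constraints, and

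$$f_k=-\big|w_k-(-1)^{Qh_k}w_{k-1}\big|/Q .$$

The parity of the state is the chain (A3) with two states. Step 1 of Appendix D therefore gives $\Delta\ge c\sigma$ for a suitable length. We do not know whether the factor $\sqrt{\log Q}$ is necessary in Theorem 1(ii). We also do not claim optimality for the dependence on $\kappa$, or for Theorem 1(iii), Corollary 1 and Theorem 3.

## VI. Conclusions

For concave NUM problems satisfying (A1)–(A3) on networks with bounded $\kappa$, the minimax loss of outage-free distributive control is $\Theta(\sigma\sqrt{\log Q})$ per node. It is attained by committing separator variables early and interior variables late. The same policy gives the same guarantee when each node has boundedly many actions, as in scheduling. Under (A4), a logarithmic number of primal-dual solvers driven by scaled innovations attains $\mathcal O(\sigma\log Q)$ on every bounded-degree network.

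## Appendix A
## Proof of *Lemma 1*

A *level-$m$ cluster* is a maximal set of nodes outside $\mathcal S_m\cup\dots\cup\mathcal S_J$ that share a cluster at each of the scales $s_m,\dots,s_J$. These clusters have diameter at most $s_m$ and mutual distance at least three. For $m<J$, each lies in a level-$(m+1)$ cluster.

Say that $F_j$ *touches* a cluster if $\mathcal N_j$ meets it. A term touches at most one level-$m$ cluster. The operator $\mathcal P_u$ is linear and creates no dependence on new channels. Maximization and the logarithmic integral in (4) split over summands with disjoint sets of eliminated variables.

By induction, $W_m$ is a sum with one summand for each level-$m$ cluster, plus summands that involve no variable of any such cluster. The summand of a cluster is built from the terms touching it, so it involves only variables and channels within distance two of that cluster. The same is true of $F$ at level zero.

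Hence (5), and the final maximization, factor over clusters. Sample each factor with its own common random seed, and break ties lexicographically. A level-$m$ decision then depends only on entries of $\mathbf H_m$ and on higher-level decisions within distance $s_m+2\le3s_m$.

Iterating, the decision of a node depends on $\mathbf H_{m'}$ only within distance $3\sum_{m\le m'}s_m\le6s_{m'}$. These entries are at least $6\overline Ts_{m'}$ slots old, so they have reached the node. The backoff adds at most $B$ hops, as Definition 1 permits, and guarantees feasibility.

## Appendix B
## Proof of *Lemma 2*

Fix $\alpha$ and $\gamma$. Consider the process in which $\mathbf H_J$ is uniform, $\mathbf X^m$ is drawn from (5), and $\mathbf H_{m-1}$ is then drawn from $\mathbf H_m$ with kernel $\mathcal P_{\alpha(u_m-u_{m-1})}$. Let $\mathbb E_m$ and $\operatorname{Var}_m$ refer to the draw of $\mathbf X^m$ alone.

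*Step 1: The derivative.* Differentiating (4) gives

$$\partial_\alpha W_m=(u_m-u_{m-1})\mathcal AW_m+\mathcal P_{\alpha(u_m-u_{m-1})}\partial_\alpha V_m,\qquad \partial_\alpha V_{m+1}=\mathbb E_m\partial_\alpha W_m .$$

Put $a_m=\mathbb E\,\mathcal AW_m(\mathbf H_m,\mathbf X^{\ge m})$ and $a_{J+1}=0$. Since $\partial_\alpha V_1=0$ and $u_0=0$,

$$\partial_\alpha v=\sum_{m=1}^J(u_m-u_{m-1})a_m=-\sum_{m=1}^Ju_m(a_{m+1}-a_m).\tag{8}$$

We also have $a_{m+1}=\mathbb E\,\mathcal AV_{m+1}(\mathbf H_m,\mathbf X^{>m})$. For $m<J$ this holds because $\mathcal A$ commutes with $\mathcal P_u$. For $m=J$ it holds because $\mathbf H_J$ is uniform.

*Step 2: One level.* Fix a move $\mathbf e$ and put

$$Z_m=\delta_{\mathbf e}W_m(\mathbf H_m,\mathbf X^{\ge m}),\qquad Z_m'=\delta_{\mathbf e}V_{m+1}(\mathbf H_m,\mathbf X^{>m}).$$

Maximization, averaging and the logarithmic integral all preserve the bound $|\delta_{\mathbf e}F|\le\ell$. Hence $|Z_m|,|Z_m'|\le\ell$. With $\tau=\gamma\theta_m\ge2\ell$, equations (4) and (5) give

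$$Z_m'=\tau\log\mathbb E_me^{Z_m/\tau}.$$

Jensen's inequality and the bound $e^y\le1+y+y^2$ for $|y|\le1$ yield

$$0\le Z_m'-\mathbb E_mZ_m\le\operatorname{Var}_m(Z_m)/\theta_m.\tag{9}$$

Summing over moves,

$$0\le a_{m+1}-a_m\le\frac{\varepsilon}{\theta_m}\sum_{\mathbf e}\mathbb E\operatorname{Var}_m(Z_m).\tag{10}$$

*Step 3: All levels.* By (9), $\ell-\mathbb E_mZ_m\ge\ell-Z_m'\ge0$. Therefore

$$\mathbb E(\ell-Z_m)^2\ge\mathbb E\operatorname{Var}_m(Z_m)+\mathbb E(\ell-Z_m')^2 .$$

For $m<J$, the commutation of $\delta_{\mathbf e}$ with $\mathcal P_u$ gives $Z_{m+1}=\mathbb E[Z_m'\mid\mathbf H_{m+1},\mathbf X^{>m}]$. Thus $\mathbb E(\ell-Z_m')^2\ge\mathbb E(\ell-Z_{m+1})^2$. These inequalities telescope to

$$\sum_{m=1}^J\mathbb E\operatorname{Var}_m(Z_m)\le\mathbb E(\ell-Z_1)^2\le4\ell^2.\tag{11}$$

The ratio $u_m/\theta_m=12\overline Ts_0/\ell$ is the same at all levels. By (8), (10) and (11),

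$$0\le-\partial_\alpha v\le\varepsilon\cdot\frac{12\overline Ts_0}{\ell}\cdot2BK\cdot4\ell^2=96B\rho s_0\ell K .$$

Integration over $\alpha$ proves the lemma.

## Appendix C
## Proofs of *Theorem 1* and *Corollary 1*

*Step 1: Reduction to $\alpha=0$.* The Gibbs variational inequality states that

$$\tau\log\int e^{W/\tau}d\mu\ge\int W\,d\pi-\tau\operatorname{KL}(\pi\|\mu),$$

with equality when $d\pi\propto e^{W/\tau}d\mu$. Let $\pi_m$ be the distributions used by the policy, and put $\mathcal D=\sum_m\theta_m\mathbb E\operatorname{KL}(\pi_m\|\mu_m)\ge0$.

Apply the inequality at each level with these same $\pi_m$, first for $\gamma=1$ and then for $\gamma=2$. In both cases $\mathbb EW_m(\mathbf H_m,\mathbf X^{\ge m})=\mathbb EV_m(\mathbf H_{m-1},\mathbf X^{\ge m})$. We obtain

$$v(1,1)=\mathbb EF(\mathbf X;\mathbf H_0)-\mathcal D,\qquad v(1,2)\ge\mathbb EF(\mathbf X;\mathbf H_0)-2\mathcal D .$$

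So $\mathbb EF(\mathbf X;\mathbf H_0)$ is at least both $v(1,1)$ and $2v(1,1)-v(1,2)$. Lemma 2 gives

$$\mathbb EF(\mathbf X;\mathbf H_0)\ge\max\{v(0,1),\ 2v(0,1)-v(0,2)\}-C\rho s_0K/Q.\tag{12}$$

*Step 2: The cost of randomization.* At $\alpha=0$ we may work at a fixed $\mathbf h$. Write $V=V_1(\mathbf h,\cdot)$, and let $\mathbf x^\circ$ maximize $V$. Let $\mathcal M_\gamma(U)$ be the result of applying the $J$ logarithmic integrals in (4) to a function $U$. Then $v(0,\gamma)=\mathbb E\mathcal M_\gamma(V)$. The map $\mathcal M_\gamma$ is monotone and commutes with adding constants, and $\mathcal M_1(V/2)=\mathcal M_2(V)/2$.

In case (i), $V$ is concave. Hence $U(\mathbf x)=V((\mathbf x+\mathbf x^\circ)/2)$ satisfies $U\ge(V+V(\mathbf x^\circ))/2$, and

$$2\mathcal M_1(U)\ge\mathcal M_2(V)+V(\mathbf x^\circ).$$

For $\varphi\ge0$, a change of variables gives

$$\int\varphi\big((\mathbf x^m+\mathbf x^{\circ m})/2\big)\,d\mu_m\le2^{BK_m}\int\varphi\,d\mu_m .$$

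Applying this at levels $1,\dots,J$ in turn shows that $\mathcal M_1(U)\le\mathcal M_1(V)+B\log2\sum_m\theta_mK_m$. Consequently

$$2\mathcal M_1(V)-\mathcal M_2(V)\ge V(\mathbf x^\circ)-C\sum_m\theta_mK_m .$$

In case (ii), keep only the point $\mathbf x^{\circ m}$ in each integral. This gives $\mathcal M_1(V)\ge V(\mathbf x^\circ)-\log B\sum_m\theta_mK_m$.

In case (iii), shrink a convex piece containing $\mathbf x_k^\circ$ toward that point by the factor $1/Q$. The resulting set has measure at least $B^{-1}Q^{-B}$. On the product of these sets, $V\ge V(\mathbf x^\circ)-C\sum_{m\ge1}K_m/Q$. Restricting the integrals gives $\mathcal M_1(V)\ge V(\mathbf x^\circ)-C\log Q\sum_m\theta_mK_m$.

*Step 3: Conclusion.* Freezing $\mathcal S_J$ costs little: by (1) and (A1),

$$V(\mathbf x^\circ)\ge f^*(\mathbf h)-C|\mathcal S_J|\ge f^*(\mathbf h)-\frac{C\kappa K}{Qs_0}.$$

Between $\mathbf H_0$ and $\mathbf h(t)$, each channel makes $2\varepsilon(n_0+\mathbb ER_i)\le C\rho s_0$ moves on average. Replacing $\mathbf H_0$ by $\mathbf h(t)$ in (12) therefore costs at most $C\rho s_0K/Q$.

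Let $\beta=1$ in cases (i) and (ii), and $\beta=J$ in case (iii). Combining the estimates with (1) and (2),

$$\Delta\le\frac CQ\Big(\rho s_0+\frac{\beta\kappa J}{s_0}\Big).$$

The choice $s_0=\lceil\sqrt{\beta\kappa J/\rho}\,\rceil$ proves Theorem 1.

*Proof of Corollary 1.* Take $s_0=1$, $J=\lceil\log_2(\kappa/\sigma)\rceil$, $\theta_m=2^m\theta$ and $\mathbf H_m=\mathbf h(t-n_0-u_m)$. Now $\mathcal P_u$ is the Ornstein–Uhlenbeck semigroup, with generator $\mathcal A=\eta\sum_i(\partial_i^2-h_i\partial_i)$. Lemma 1 is unchanged.

For $\alpha>0$, Gaussian smoothing gives each $W_m$ bounded derivatives in $\mathbf h$ of every positive order, so (8) holds. The Lipschitz bound makes $v$ continuous at $\alpha=0$. Differentiating (4) in $\mathbf h$ gives $\nabla V_{m+1}=\mathbb E_m\nabla W_m$ and

$$a_{m+1}-a_m=\frac{\eta}{\gamma\theta_m}\Big(\mathbb E\|\nabla W_m\|^2-\mathbb E\|\nabla V_{m+1}\|^2\Big)\ge0 .$$

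Since $\nabla\mathcal P_u=e^{-\eta u}\mathcal P_u\nabla$, we have $\mathbb E\|\nabla W_{m+1}\|^2\le\mathbb E\|\nabla V_{m+1}\|^2$. The differences in parentheses thus sum to at most $\mathbb E\|\nabla W_1\|^2\le CK$. It follows that $0\le v(0,\gamma)-v(1,\gamma)\le C\sigma^2K/\theta$.

Steps 1 and 2 apply with this bound, and randomization costs $C\kappa J\theta K$. Freezing $\mathcal S_J$ and replacing $\mathbf H_0$ by $\mathbf h(t)$ each cost at most $C\sigma K$. Hence $\Delta\le C(\sigma+\sigma^2/\theta+\kappa J\theta)$. Choose $\theta=\sigma/\sqrt{\kappa J}$.

## Appendix D
## Proof of *Theorem 2*

Put $\xi_k=\exp\big(2\pi\mathrm i\sum_{j\le k}h_j(t)\big)$. The choice $w_k=\xi_k$ gives $f^*=4n$. For any outage-free policy, define

$$y_k=w_k/\xi_k,\qquad \Gamma=\sum_{k=1}^n|y_k-y_{k-1}| .$$

Then $y_0=1$, $|y_k|\le\sqrt2$, and

$$(n+1)\Delta\ge\mathbb E\Gamma,\qquad |y_k-1|\le\Gamma.\tag{13}$$

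We need two facts about a sum $Z$ of $M$ channel increments. Let $Z'$ be an independent copy. One increment satisfies $\mathbb Ee^{2\pi\mathrm i\zeta}=1-2\varepsilon(1-\cos(2\pi/Q))\in[0,1-16\varepsilon/Q^2]$. Hence

$$\mathbb E\big|e^{2\pi\mathrm iZ}-e^{2\pi\mathrm iZ'}\big|^2\ge2\big(1-e^{-32\varepsilon M/Q^2}\big).\tag{14}$$

Next, $Q^2\mathbb EZ^2=2\varepsilon M$ and $Q^4\mathbb EZ^4\le2\varepsilon M+3(2\varepsilon M)^2$. If $2\varepsilon M\ge1$, Hölder's inequality gives

$$\mathbb EZ^4\le4(\mathbb EZ^2)^2,\qquad \mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac12\sqrt{\mathbb EZ^2}.\tag{15}$$

*Step 1: A bound of order $\sigma$.* Take $n=4\lceil B/\sigma\rceil$. Node $n$ does not see the last $\overline Tn/4$ increments of the channels $j\le n/2$. Let $Z$ be their sum, so that $\varepsilon M/Q^2=\sigma^2n^2/8\ge2$. For every complex $z$, the triangle inequality and (14) give

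$$\mathbb E\big|z-e^{2\pi\mathrm iZ}\big|\ge\tfrac14\,\mathbb E\big|e^{2\pi\mathrm iZ}-e^{2\pi\mathrm iZ'}\big|^2\ge\tfrac14 .$$

Conditioning on the earlier history, the other increments and the common randomness, we get $\mathbb E|w_n-\xi_n|\ge1/4$. By (13), $\Delta\ge c\sigma$. This proves the theorem for $Q\le Q_0(B)$. We may now assume that $Q$ is large.

*Step 2: Hidden increments at every scale.* Let $L_m=2^m\cdot16\lceil B/\sqrt\rho\rceil$. In this appendix, let $J$ be the largest integer with $\sigma L_J\le(\log Q)^{-1/2}$, and take $n=L_J$. Since $\sigma L_0\le32B/Q$, for large $Q$ we have $J\ge\frac12\log Q$. Therefore

$$\sigma n\le(\log Q)^{-1/2},\qquad \sqrt J\,\sigma n\ge1/3.\tag{16}$$

For $1\le m\le J$, partition $\{1,\dots,n\}$ into intervals $I=(aL_m,(a+1)L_m]$. Let $I_m(k)$ be the one containing $k$. The *box* of $I$ consists of the increments $\zeta_j(t-u)$ with $j$ in the middle half of $I$ and

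$$\overline TL_m/16\le u<\overline TL_m/8 .$$

All boxes, at all levels, are disjoint. Their sums $Z_I$ are therefore independent and symmetric. By (15),

$$\mathbb EZ_I^2=\sigma^2L_m^2/16,\qquad \mathbb E|Z_I|\ge\sigma L_m/8.\tag{17}$$

The end nodes $aL_m$ and $(a+1)L_m$ are at least $L_m/4\ge B+L_m/8$ hops from every channel in the box. They see those channels only at times before the box begins.

*Step 3: A test sequence.* Define $\lambda_{n+1}=0$ and

$$\lambda_k=\operatorname{Im}\prod_{m=1}^J\Big(1+\frac{\mathrm i\operatorname{sgn}Z_{I_m(k)}}{\sqrt J}\Big),\qquad 1\le k\le n .$$

Every subproduct has mean one and modulus at most $\sqrt e<2$. Since $\operatorname{Im}y_0=0$, summation by parts gives

$$2\,\mathbb E\Gamma\ge-\sum_{k=1}^n\mathbb E\big[(\lambda_k-\lambda_{k+1})\operatorname{Im}y_k\big].\tag{18}$$

Only multiples of $L_1$ contribute. Fix such a $k$, and let $p=p(k)\le J$ be the largest index with $L_p\mid k$. Call the boxes of $I_m(k)$, $m\le p$, the *left boxes*. Call those of $I_m(k+1)$, $m\le p$, the *right boxes*; there are none if $k=n$. Let $A_k$ be the product of the factors with $m>p$.

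Let $\mathcal G_k$ be generated by the common randomness, the channel history up to $t-\overline Tn$, and all later increments outside the left and right boxes. Both $A_k$ and $w_k$ are $\mathcal G_k$-measurable. If $Z$ is the sum of the left boxes, then

$$y_k=y_k^\circ e^{-2\pi\mathrm iZ},$$

where $y_k^\circ$ is $\mathcal G_k$-measurable and $\mathbb EZ^2\le\sigma^2L_p^2$.

Put $b_k=\sum_{m\le p}\mathbb E|Z_{I_m(k)}|$. Independence of the boxes gives

$$\mathbb E[\lambda_k-\lambda_{k+1}\mid\mathcal G_k]=0,\qquad \mathbb E[\lambda_{k+1}Z\mid\mathcal G_k]=0,\qquad \mathbb E[\lambda_kZ\mid\mathcal G_k]=\frac{b_k\operatorname{Re}A_k}{\sqrt J}.$$

The first identity holds because both conditional means equal $\operatorname{Im}A_k$. This includes $k=n$, where $A_n=1$. Using $|e^{-2\pi\mathrm iZ}-1+2\pi\mathrm iZ|\le2\pi^2Z^2$, we obtain

$$-\mathbb E\big[(\lambda_k-\lambda_{k+1})\operatorname{Im}y_k\big]\ge\frac{2\pi b_k}{\sqrt J}\,\mathbb E\big[\operatorname{Re}A_k\operatorname{Re}y_k^\circ\big]-C\sigma^2L_p^2.\tag{19}$$

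*Step 4: Summation.* Suppose $\mathbb E\Gamma\le1/8$. By (13) and (16), for large $Q$,

$$\mathbb E\big[\operatorname{Re}A_k\operatorname{Re}y_k^\circ\big]\ge1-2\,\mathbb E|y_k^\circ-1|\ge1-2\,\mathbb E\Gamma-C\sigma n\ge\tfrac12 .$$

Every interval contributes to $b_k$ at its right end. Hence (17) gives $\sum_kb_k\ge J\sigma n/8$. Also $\sum_kL_{p(k)}^2\le\sum_mnL_m\le2n^2$. Substituting into (18) and (19),

$$2\,\mathbb E\Gamma\ge\frac\pi8\sqrt J\,\sigma n-C\sigma^2n^2\ge\frac\pi{24}-\frac C{\log Q}\ge\frac1{10}.$$

So $\mathbb E\Gamma\ge1/20$ in all cases. By (13) and (16), $\Delta\ge\sigma\sqrt{\log Q}/40$.

## Appendix E
## Proof of *Theorem 3*

The implementation was given in Section IV-A, so it remains to bound the loss. The vector $\mathbf h(t_J)$ is uniform and independent of all $\mathbf I_m$, and $1/p_m$ is an integer for $m<J$. Hence every $\mathbf h^{(m)}$ is uniform on the state space modulo one, and $\mathbb Ef^*(\mathbf h^{(m)})=\mathbb Ef^*(\mathbf h(t))$.

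Choose a real representative of $\mathbf h(t_J)$. Then $\bar{\mathbf h}=\sum_mp_m\mathbf h^{(m)}$ equals $\mathbf h(t_0)$ modulo one.

For a constraint $g$, the function

$$-[g]^--B\|\mathbf h_k\|^2=\min\big\{g-B\|\mathbf h_k\|^2,\ -B\|\mathbf h_k\|^2\big\}$$

is jointly concave by (A4). Thus $F-C\|\mathbf h\|^2$ is jointly concave, and Jensen's inequality gives

$$F(\hat{\mathbf x};\bar{\mathbf h})\ge\sum_mp_mF\big(\mathbf a_{s_m}(\mathbf h^{(m)});\mathbf h^{(m)}\big)-C\sum_mp_m\|\mathbf h^{(m)}-\bar{\mathbf h}\|^2 .$$

The last sum can only increase when $\bar{\mathbf h}$ is replaced by $\mathbf h(t_J)$, so it is at most $\sum_{m<J}\|\mathbf I_m\|^2/p_m$. Since $t_m-t_{m+1}\le3n_m$,

$$\mathbb E\|\mathbf I_m\|^2/p_m\le CK\sigma^2s_m/p_m=2CK\sigma^2s_J .$$

By (6), the solvers lose at most $CK\sum_mp_m/s_m\le CK(J+1)/s_J$. Since $t-t_0\le2n_0$, replacing $\mathbf h(t_0)$ by $\mathbf h(t)$ costs at most $CK\rho s_0/Q\le C\sigma K$. With (1),

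$$\Delta\le C(J+1)\big(\sigma^2s_J+1/s_J\big)+C\sigma .$$

The theorem follows from $1/\sigma\le s_J\le4/\sigma$.

## Appendix F
## Proof of *Proposition 1*

Use the notation of (13). The hypotheses give $n\ge4$, $\rho n\ge1$ and $\sigma^2n\le1$. The backoff does not alter the weights.

If $s<n-1$, then $h_1(t)$ is uniform and independent of $w_n$ and the other channels jointly. Hence $\mathbb Ey_n=0$ and $\mathbb E\Gamma\ge1$.

If $s\ge n-1$, all weights are independent of the last $(n-1)\overline T$ increments. Let $Z$ be the sum of these increments for channel $k$, let $Z'$ be an independent copy, and put $Y=e^{2\pi\mathrm iZ}-e^{2\pi\mathrm iZ'}$. By (14) and (15),

$$\mathbb E|Y|^2\ge c\sigma^2n,\qquad \mathbb E|Y|^4\le C\sigma^4n^2 .$$

Hölder's inequality gives $\mathbb E|Y|\ge c\sigma\sqrt n$. By the triangle inequality and (13),

$$\mathbb E|y_k-y_{k-1}|\ge\tfrac12\,\mathbb E|Y|\,\mathbb E|w_{k-1}|\ge c\sigma\sqrt n\,(1-\mathbb E\Gamma).$$

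Summing over $k$ and using $\sigma n^{3/2}\ge1$ gives $\mathbb E\Gamma\ge c$. In both cases $\Delta\ge c/(n+1)\ge c\sigma^{2/3}$.
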